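# Subcubic Communication or Memory Cannot Beat the Algorithmic Threshold in High-Dimensional Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian processes with rotation-invariant kernels are a standard model of high-dimensional nonconvex objectives. On the unit ball of $\mathbb R^d$, a bounded number of gradient evaluations approaches an explicit value ALG, which is in general below the maximum. It is conjectured that no efficient algorithm does better, but the known tight bounds restrict how the output may depend on the input. We settle the communication and memory versions of this question, with no restriction on computation. Let the objective be a sum of independent, equally weighted parts held by parallel workers. For a cubic kernel and two workers, $O(d\log d)$ bits reach $\mathrm{ALG}-\varepsilon$, whereas every interactive protocol with $o(d^3/\log^3d)$ bits exceeds $\mathrm{ALG}+\varepsilon$ with only exponentially small probability. The exponent three is optimal. The same threshold holds for kernels of degree $P$ with at least $4(P-1)$ workers, and for general smooth kernels as the number of workers grows. It also holds for multi-pass algorithms whose memory times number of passes is $o(d^3/\log^3d)$. The proof tracks each worker's knowledge of the final output through a satisficing target defined by a rate-distortion problem.

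## 1. Introduction

Rotation-invariant Gaussian processes serve as priors in Bayesian optimization and as models of training landscapes [1]. In statistical physics they are called spherical spin glasses. Hessian ascent [2] and message passing [3, 4] reach a value ALG that is determined by the kernel. For a random cubic form, $\mathrm{ALG}\approx1.633$, while the maximum is approximately $1.657$ [5, 6].

Huang and Sellke [7] conjecture that efficient algorithms cannot exceed ALG. They prove this for algorithms that are Lipschitz functions of their input [7, 8], which include gradient descent run for a dimension-free number of steps. Their method has since been extended to other problems [9, 10], and related work treats low-degree polynomials and shallow circuits [11, 12]. These results all constrain the form of the algorithm. They leave open whether ALG is a barrier for an arbitrary algorithm that is short of a resource.

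Two such resources in large-scale learning are communication and memory. The communication complexity of convex optimization has a long history [13–15]. For tensor estimation, Dudeja and Hsu [16] prove trade-offs between samples, passes and memory. For maximizing a Gaussian process, we know of no earlier bound that separates general protocols of superlinear length from the maximum.

There are two obstacles to such a bound. First, messages can be highly unstable functions of the input. A worker may, for example, send a hash of the global maximizer of her own function, after which the posterior is no longer Gaussian. Second, a good solution has a short certificate, consisting of the point and each worker's value there. The proof must therefore follow how the solution is found.

We do this with satisficing targets. Before each of her messages, we compute a lossy description of the final output from the worker's point of view. The optimality conditions of rate-distortion theory [17] make the remaining error sub-Gaussian. This resembles the entropy-efficient decompositions of Eldan [18], which control covariances. Solving the rate-distortion problem afresh at every step and telescoping its value is a technique of Arumugam and Van Roy [19], extended to parallel workers by Song and Jiang [20]. We use a pointwise version of it to prove an impossibility result.

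Our contributions are the following.

(i) We show that ALG is the exact limit of all protocols with between order $d\log d$ and $o(d^3/\log^3d)$ bits, for a fixed number of workers none of whom holds too large a share of the objective (Theorems 1 and 2).

(ii) We deduce the same limit for memory-bounded algorithms that make many passes over the data (Corollary 2).

(iii) We determine, up to logarithms, the communication needed to beat ALG on a random cubic form. We also bound how well a memory-bounded learner can fit noise with one neuron (Corollary 3).

Section 2 states the problem, and Section 3 collects known tools. Section 4 constructs the targets. Section 5 presents the bounds, Section 6 applies them, and Section 7 concludes.

## 2. Problem formulation

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Fix $\xi(s)=\sum_{p\ge1}\gamma_p^2s^p$ with $0<\xi''(1)<\infty$.

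Worker $l\in\{1,\dots,m\}$ holds a centered Gaussian process $f_l$ on $\mathcal X$ with covariance $\xi(\langle x,x'\rangle)/d$. These processes are independent. The objective is

$$f=\sum_{l=1}^m\sqrt{\pi_l}\,f_l,\qquad \pi_l>0,\quad\sum_l\pi_l=1,\tag{1}$$

and it has the same law as each $f_l$. The instance is *$\theta$-balanced* if $\max_l\pi_l\le\theta$. Both $m$ and the weights may depend on $d$.

An *$n$-bit protocol* writes $n$ bits on a public blackboard. The bits already written determine who writes next. The next bit is any measurable function of the blackboard, the writer's input and independent randomness. The output $x\in\mathcal X$ is a function of the blackboard and the public randomness. Neither interaction nor computation is limited.

Put $q_*=0$ if $\xi'(0)=0$, and otherwise $q_*=\max\{q\in[0,1]:q\xi''(q)\le\xi'(q)\}$. The algorithmic threshold is

$$\mathrm{ALG}=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq.\tag{2}$$

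## 3. Gaussian processes revisited

*3.1 Tensor representation*

Let $\Phi(x)=(\gamma_px^{\otimes p})_{p\ge1}$. We may assume that worker $l$ holds a collection $G_l$ of tensors with independent standard Gaussian entries, and that

$$f_l(x)=\langle G_l,\Phi(x)\rangle/\sqrt d.\tag{3}$$

Suppose that $\xi$ has degree $P$. Call a collection $G=(G^{(p)})_{p\le P}$ *regular* if $|\langle G^{(p)},u_1\otimes\dots\otimes u_p\rangle|\le C_0\sqrt d$ for all $p\le P$ and all unit vectors $u_i$. For a suitable $C_0=C_0(P)$, a net argument shows that a standard Gaussian collection is regular with probability at least $1-e^{-d}$. Regularity bounds the operator norms of all derivatives of (3) on bounded sets, uniformly in $d$.

*3.2 Probabilistic tools*

Let $g$ be a standard Gaussian vector and $\Gamma$ the standard Gaussian measure. Call a random vector $z$ *$\lambda$-sub-Gaussian* if $\mathbb Ee^{\langle u,z\rangle}\le e^{|u|^2/(4\lambda)}$ for all $u$. By Jensen's inequality, conditional expectations of $z$ inherit this property. We use the following facts, in which $z$ is $\lambda$-sub-Gaussian.

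**(F1)** For $A\succeq0$, with probability at least $1-e^{-t}$ we have $z^\top Az\le(\operatorname{tr}A+2t\|A\|)/\lambda$. To see this, rescale so that $\|A\|=\lambda$ and apply Markov's inequality to $\mathbb Ee^{z^\top Az/2}=\mathbb Ee^{\langle A^{1/2}g,z\rangle}\le\det(I-A/2\lambda)^{-1/2}\le e^{\operatorname{tr}A/2\lambda}$.

**(F2)** (Talagrand's comparison inequality [21, §8.5–8.6].) For a bounded set $K$, with probability at least $1-2e^{-t}$,
$$\sup_{u\in K}|\langle u,z\rangle|\le C\lambda^{-1/2}\Big(\mathbb E\sup_{u\in K}|\langle u,g\rangle|+\sqrt t\sup_{u\in K}|u|\Big).$$

**(F3)** ([22, Theorem 4.1.1].) Symmetric $d\times d$ matrices $A_i$ satisfy $\mathbb E\|\sum_ig_iA_i\|\le(2\|\sum_iA_i^2\|\log2d)^{1/2}$.

**(F4)** (Gaussian isoperimetry [21].) If $\Gamma(\mathcal A)\ge e^{-a}$, then the points farther than $\sqrt{2a}+\sqrt{2b}$ from $\mathcal A$ have measure at most $e^{-b}$.

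**(F5)** (Sudakov–Fernique [23, Theorem 2.2.3].) Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

**(F6)** (Strassen [24].) Let $\mathcal A^\rho$ be the closed $\rho$-neighborhood of $\mathcal A$. If $\mu(\mathcal A)\le\Gamma(\mathcal A^\rho)+\eta$ for all closed $\mathcal A$, then $\mu$ and $\Gamma$ have a coupling in which the distance exceeds $\rho$ with probability at most $\eta$.

## 4. Tracking parallel workers with satisficing targets

*4.1 Satisficing targets via rate-distortion theory*

Let $x$ take finitely many values in $\mathcal X$. A *satisficing target* for $x$ is a random point $Y$ that minimizes $\mathbb I(x;Y)+\lambda\mathbb E|x-Y|^2$. We need only the following properties of the minimizer.

**Lemma 1.** There is a probability measure $\nu$ on $\mathcal X$ with the following properties. Put $Z(x)=\int e^{-\lambda|x-y|^2}\nu(dy)$, and given $x$ draw $Y$ from $e^{-\lambda|x-y|^2}\nu(dy)/Z(x)$. Then

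$$\mathbb E\big[e^{-\lambda|x-y|^2}/Z(x)\big]\le1\quad\text{for all }y\in\mathbb R^d,\tag{4}$$

$Y$ has law $\nu$, and conditionally on $Y$ the vector $x-Y$ is $\lambda$-sub-Gaussian. In particular, $\mathbb E[x\mid Y]=Y$.

*4.2 Asynchronous announcements*

Throughout Sections 4.2 and 5.1 we assume the following. The kernel $\xi$ is a polynomial, $m$ is fixed, and the instance is $\theta$-balanced. The protocol is deterministic and has $n=o(d^3/\log^3d)$ bits. The inputs are conditioned on an event $\mathcal E$ of probability $e^{-o(d)}$, which will be the event that the protocol succeeds.

By inserting dummy bits, we let the workers write in cyclic order for $N=m(n+1)$ turns, with $x$ determined before the last $m$ turns. Fix $\varepsilon\in(0,1/2)$ and put
$$\lambda=\varepsilon^2d/8,\qquad J=m(\lceil2/\varepsilon^2\rceil+2).$$
Algorithm 1 builds a public record $\mathcal R_t$ that extends the blackboard.

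---

**Algorithm 1** The announcement process

1: Let $\mathcal R_0$ be empty. Give each worker the anchor $a_l=0$ and the model $T_l=0$.

2: **for** $t=1,\dots,N$, with $l$ the worker whose turn it is, **do**

3: &emsp;Apply Lemma 1 to the law of $x$ given $(\mathcal R_{t-1},G_l)$, obtaining $\nu_t,Z_t,Y_t$.

4: &emsp;**if** $t\le m$ or $|Y_t-a_l|>\varepsilon$ **then** make an *announcement*:

5: &emsp;&emsp;Set $a_l$ to the point nearest to $Y_t$ in a fixed $(1/d)$-net of $\mathcal X$ of size at most $(3d)^d$.

6: &emsp;&emsp;Set $T_l$ to the second-order Taylor polynomial of $f_l$ at $a_l$, with the value and the partial derivatives clipped to $[-d,d]$ and rounded to multiples of $d^{-2}$.

7: &emsp;&emsp;Append $(a_l,T_l)$ to the record.

8: &emsp;Append the worker's protocol bit to obtain $\mathcal R_t$. Stop if there have been $J$ announcements.

9: **end for**

---

Let $\mathbb P$ be the law of this process. The announcements do not affect the protocol's bits or output. The process is only a device for analysis, since drawing $Y_t$ uses $x$.

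We compare it with a law $\mathbb Q$ that the workers could implement. Under $\mathbb Q$ the inputs are not conditioned on $\mathcal E$. A public coin chooses the announcement turns uniformly among the subsets of $\{1,\dots,N\}$ that contain $\{1,\dots,m\}$ and have size at most $J$. At those turns the worker draws $Y_t$ from its marginal $\nu_t$, as in satisficing Thompson sampling [19]. Here $\nu_t$ is the same function of $(\mathcal R_{t-1},G_l)$ as under $\mathbb P$, extended arbitrarily where it is undefined.

Under $\mathbb Q$, each entry of the record depends only on earlier entries, the writer's input and independent randomness. The likelihood of a record therefore factors over the workers. Given the record, the inputs and the coin are independent.

## 5. Theoretical analysis

All proofs are given in the appendix. In Section 5.1, constants $C$ depend only on $\xi$ and $m$, while $o(1)$ terms may also depend on $\varepsilon$. "With high probability" means with $\mathbb P$-probability $1-o(1)$, simultaneously for all announcements.

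*5.1 Analysis of the announcement process*

Let $y_1,y_2,\dots$ be the announced anchors in order, with $y_0=0$ and $\Delta_j=y_j-y_{j-1}$. Let $T^{(j)}=\sum_l\sqrt{\pi_l}\,T_l$ be the public model after announcement $j$, and put $S_j=T^{(j)}(y_j)$.

Let $H_j$ be the Hessian of $T^{(j-1)}$. Put $h_j=\sum_l\pi_l\xi''(|a_l|^2)$, evaluated just before announcement $j$ and summed over the workers who have already announced. Obtain $\bar H_j$ from $H_j$ by lowering all eigenvalues above $2\sqrt{h_j}$ to $2\sqrt{h_j}$.

Consider a turn $t$ of worker $l$. Suppose that her current anchor is $a$ and that the next announcement has index $j$. For $t>m$, let $\Psi_t$ be $\Phi$ minus its second-order Taylor polynomial at $a$. For $t\le m$, let $\Psi_t=\Phi$. Put $E_t=\operatorname{span}(a,y_{j-1})$. For $v,v'\perp E_t$, expanding the tensor powers gives

$$\pi_l\langle\Psi_t(y_{j-1}+v),\Psi_t(y_{j-1}+v')\rangle=\chi_t(\langle v,v'\rangle).\tag{5}$$

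The polynomial $\chi_t$ has nonnegative coefficients, which are continuous in $\pi_l$ and the Gram matrix of $(a,y_{j-1})$. If the worker announces at turn $t$, write $t_j=t$ and $U_j=y_j-a$.

The first lemma shows that all targets together carry little information beyond what their own workers know.

**Lemma 2.** Events of $\mathbb Q$-probability at most $e^{-3\lambda}$ have $\mathbb P$-probability $o(1)$. The events may involve the inputs, the record, and auxiliary variables drawn from these by the same rule under both laws.

The next lemma is the source of the exponent three.

**Lemma 3.** Let $z$ be $\lambda$-sub-Gaussian with $|z|\le2$, and let $D$ be a fixed tensor of order $r\ge3$. With probability at least $1-3d^{-5}$,
$$|\langle D,z^{\otimes r}\rangle|\le C_{\varepsilon,r}\,|D|\,d^{-1}\log^{3/2}d.$$

**Lemma 4.** With high probability the following hold.

(a) For $j<j'$, $\langle y_{j'}-y_j,y_j\rangle=o(1)$. The projection of $\Delta_j$ on $E_{t_j}$ has norm $o(1)$.

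(b) $T^{(j-1)}(y_j)-T^{(j-1)}(y_{j-1})=\frac12\Delta_j^\top\bar H_j\Delta_j+o(1)$.

(c) The number $J'$ of announcements is less than $J$, $\sum_j|U_j|^2\le m+o(1)$, and $|f(x)-S_{J'}|\le C\varepsilon$.

After communicating, a worker's input is no longer Gaussian given the record. We can nevertheless replace its higher-order part by a fresh Gaussian.

**Lemma 5.** For each turn $t$, with worker $l$, there is an auxiliary variable $G'_t$ which under $\mathbb Q$ is standard Gaussian and independent of $\mathcal R_{t-1}$. With high probability every $G_t'$ is regular, and at $t=t_j$,
$$|\langle G_l-G'_t,\Psi_t(y_j)\rangle|/\sqrt d\le C\varepsilon|U_j|^2+o(1).$$

**Lemma 6.** With high probability, writing $r_j=|\Delta_j|^2$,

$$S_j-S_{j-1}\le\sqrt{r_j\big(h_jr_j+\chi'_{t_j}(r_j)\big)}+C\varepsilon\big(|U_j|^2+\mathbf 1\{j\le m\}\big)+o(1).\tag{6}$$

Summing (6) leads to a deterministic problem. Define

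$$V_\theta=\sup\sum_{j\ge1}\sqrt{(q_j-q_{j-1})(b_j-b_{j-1})},\tag{7}$$

where the supremum is over finite nondecreasing sequences with $q_0=b_0=0$, $q_j\le1$, and

$$b_j\le\theta\xi'(q_j)+(1-\theta)\big[\xi'(q_{j-1})+\xi''(q_{j-1})(q_j-q_{j-1})\big].\tag{8}$$

Constraint (8) reflects that each step uses one worker's whole function and only quadratic models of the others.

**Corollary 1.** If $f(x)\ge L$ on $\mathcal E$ for a constant $L$, then $L\le V_\theta$.

*5.2 Communication and memory thresholds*

For $\beta>0$, put $w(q)=\max\{\beta,\sqrt{\xi''(q)}\}$ and

$$I(\beta)=\frac{\xi'(0)}{2w(0)}+\frac12\int_0^1\Big(w+\frac{\xi''}{w}\Big)dq.\tag{9}$$

Then $\inf_\beta I(\beta)\le\mathrm{ALG}$: take $\beta^2=\xi'(q_*)/q_*$ if $\xi'(0)>0$, and let $\beta\downarrow0$ otherwise. Define $\theta_3=1/2$, and $\theta_P=1/(4(P-1))$ for $P\ge4$.

**Lemma 7.** For every polynomial $\xi$ and every $\beta>0$, $V_\theta\le I(\beta)+\sqrt{\theta\xi'(1)}$. If $\xi$ has degree $P\ge3$ and $\theta\le\theta_P$, then $V_\theta\le I(\beta)$.

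**Theorem 1.** (Limit of subcubic communication) For all $\xi$, $\theta\in(0,1]$ and $\varepsilon>0$ there is $c>0$ such that the following holds for all large $d$. On any $\theta$-balanced instance, every randomized protocol with at most $cd^3/\log^3d$ bits satisfies

$$\Pr\Big(f(x)\ge\mathrm{ALG}+\sqrt{\theta\xi'(1)}+\varepsilon\Big)\le e^{-cd}.\tag{10}$$

If $\xi$ has degree $P\ge3$ and $\theta\le\theta_P$, then

$$\Pr\big(f(x)\ge\mathrm{ALG}+\varepsilon\big)\le e^{-cd}.\tag{11}$$

The matching protocol is a rounded form of the message-passing algorithms of [3, 4]. We include a short proof for completeness.

**Theorem 2.** (Attainability) For every $\varepsilon>0$, a protocol with a bounded number of rounds and $O(md\log(md))$ bits attains $f(x)\ge\mathrm{ALG}-\varepsilon$ with probability $1-o(1)$.

A *$k$-pass algorithm with memory $M$* inspects $f_1,\dots,f_m$ in this order $k$ times. It may compute anything while inspecting a term. It keeps only $M$ bits between terms, and its output is computed from the final state.

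**Corollary 2.** Theorem 1 holds, with a smaller $c$, for all such algorithms with $kM\le cd^3/\log^3d$.

For equal weights and $m\to\infty$, (10) identifies ALG as the threshold for every kernel in Section 2. This includes the squared exponential kernel on the sphere, whose constant term shifts $f$ by a negligible amount.

Some dependence of $\theta_P$ on $P$ is necessary. For $\xi(s)=s^P$ we have $\mathrm{ALG}<2$, while Sudakov minoration shows that the maximum is at least of order $\sqrt{\log P}$. A worker of weight $\theta$ who announces her own maximizer therefore beats ALG once $\theta\log P$ is large.

## 6. Case studies

*6.1 Two workers and a cubic form*

Let $\xi(s)=s^3$ and $\pi_1=\pi_2=1/2$. Then $\mathrm{ALG}=2\sqrt6/3$. With $O(d^3\log d)$ bits the workers can publish their rounded tensors and output a near-maximizer. The best attainable values, up to an arbitrarily small error, are as follows.

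| Bits of communication | Value |
|---|---|
| A large multiple of $d\log d$ | $1.633$ (Theorems 1 and 2) |
| Any larger budget that is $o(d^3/\log^3d)$ | $1.633$ (Theorems 1 and 2) |
| A large multiple of $d^3\log d$ | $1.657$ (the maximum [5, 6]) |

Thus any fixed improvement on message passing costs, up to logarithms, as much as sending the entire input.

*6.2 Fitting noise with one neuron*

Let $\sigma=\sum_{p=1}^P\gamma_p\mathrm{He}_p/\sqrt{p!}$ be an activation of degree $P\ge3$, written in Hermite polynomials. Draw $K$ independent samples, each with a feature vector $\phi_i\sim N(0,I_d)$ and an independent label $\eta_i\sim N(0,1)$. For a unit vector $x$, the normalized training correlation is
$$\hat f(x)=(Kd)^{-1/2}\sum_{i=1}^K\eta_i\,\sigma(\langle\phi_i,x\rangle).$$

**Corollary 3.** Suppose that $K/d^{2P}\to\infty$. Let an algorithm make $k$ passes over the samples in a fixed order with $M$ bits of memory, where $kM=o(d^3/\log^3d)$, and output a unit vector $x$. Then for every $\varepsilon>0$, $\hat f(x)\le\mathrm{ALG}+\varepsilon$ with probability $1-o(1)$.

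## 7. Conclusions

The algorithmic threshold of a rotation-invariant Gaussian process is also its threshold under subcubic communication or memory, regardless of computational power. We do not prove the conjecture for general polynomial-time algorithms, which can store the whole input. Three narrower questions also remain: the removal of the factor $\log^3d$, the exact threshold when a few workers share a kernel of high degree, and whether more than cubic communication is needed to beat ALG for such kernels.

## Appendix. Proofs

*A.1. Proofs for the announcement process*

**Proof of Lemma 1.** Choose $\nu$ to maximize $\mathbb E\log Z(x)$ over probability measures on $\mathcal X$. This is a continuous function on a compact set, so a maximizer exists and can be selected measurably in the law of $x$.

Let $c(y)$ be the left side of (4). Differentiating along $(1-s)\nu+s\delta_y$ at $s=0$ gives $c(y)\le1$ on $\mathcal X$. Projection onto $\mathcal X$ decreases $|x-y|$, so $c\le1$ everywhere. Since $\int c\,d\nu=1$, we have $c=1$ $\nu$-almost surely.

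Hence $Y$ has law $\nu$, and the law of $x$ given $Y=y$ has density $e^{-\lambda|x-y|^2}/Z(x)$ with respect to the law of $x$. Completing the square gives
$$\mathbb E[e^{\langle u,x-Y\rangle}\mid Y]=e^{|u|^2/4\lambda}\,c(Y+u/2\lambda)\le e^{|u|^2/4\lambda}.\qquad\square$$

**Proof of Lemma 2.** Compare the joint laws of the inputs, the announcement turns and the targets at those turns. These variables determine the record. Under $\mathbb P$, the probability of silence at a turn is at most one. Under $\mathbb Q$, the coin has at most $(N+1)^J$ values. Therefore
$$\frac{d\mathbb P}{d\mathbb Q}\le\frac{(N+1)^J}{\Pr(\mathcal E)}\prod_j\frac{e^{-\lambda|x-Y_{t_j}|^2}}{Z_{t_j}(x)}.$$

At each turn, apply (4) with $y$ the most recently announced anchor, which is determined by $\mathcal R_{t-1}$. By Markov's inequality, with $\mathbb P$-probability at least $1-1/d$ we have $e^{-\lambda|x-y|^2}/Z_t(x)\le Nd$ at every turn. The product is then at most
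$$(Nd)^J\exp\Big(\lambda\sum_j\big(|x-y_{j-1}|^2-|x-Y_{t_j}|^2\big)\Big)\le(Nd)^Je^{\lambda(1+4J/d)},$$
because $|Y_{t_j}-y_j|\le1/d$ and the sum telescopes.

For large $d$, the likelihood ratio is thus at most $e^{2\lambda}$ outside an event of $\mathbb P$-probability $1/d$. Auxiliary variables do not change the ratio. Hence $\mathbb P(\mathcal A)\le1/d+e^{2\lambda}\mathbb Q(\mathcal A)$ for every event $\mathcal A$. $\square$

**Proof of Lemma 3.** We may take $D$ symmetric and nonzero. Constants in this proof depend on $\varepsilon$ and $r$.

Let $r=3$, and let $D_1,\dots,D_d$ be the matrix slices of $D$. Put
$$A=I+\frac d{|D|^2}\sum_iD_i^2,\qquad A_i=A^{-1/2}D_iA^{-1/2}.$$
Then $\operatorname{tr}A=2d$. Since $A\succeq I$,
$$\sum_iA_i^2\preceq A^{-1/2}\Big(\sum_iD_i^2\Big)A^{-1/2}\preceq\frac{|D|^2}dI.$$
We also have $|\langle D,z^{\otimes3}\rangle|\le z^\top Az\,\|\sum_iz_iA_i\|$. By (F1), the first factor is at most $C\log d$ with probability at least $1-d^{-5}$.

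For the second factor, apply (F2) to $K=\{(v^\top A_iv)_{i\le d}:|v|=1\}$, whose elements have norm at most $|D|/\sqrt d$. Together with (F3), this gives $\|\sum_iz_iA_i\|\le C|D|\sqrt{\log d}/d$ with probability at least $1-2d^{-5}$.

Now let $r\ge4$. Suppose that the event $\mathcal A=\{\langle D,z^{\otimes r}\rangle>s\}$ has probability at least $d^{-5}$. For an independent copy $z'$, (F1) gives $|\langle z,z'\rangle|\le C\sqrt{\log d/d}$ except with probability $d^{-12}$. Conditioning both copies on $\mathcal A$ raises the exceptional probability to at most $d^{-2}$. Hence
$$\big|\mathbb E[z^{\otimes r}\mid\mathcal A]\big|^2=\mathbb E[\langle z,z'\rangle^r\mid z,z'\in\mathcal A]\le Cd^{-2}\log^2d.$$
By Cauchy–Schwarz, $s\le C|D|\log d/d$. The same argument applies to $-D$. $\square$

**Proof of Lemma 4.** We first control the Hessians uniformly, following Subag [2]. Fix deterministic anchors and a subset of the workers. With sums over that subset, let $H=\sum_l\sqrt{\pi_l}\,\nabla^2f_l(a_l)$ and $h=\sum_l\pi_l\xi''(|a_l|^2)$.

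On the orthogonal complement of the anchors, $H$ is a GOE matrix with off-diagonal variance $h/d$. Also $\mathbb E\|H\|\le C$. Let $\mathcal W$ be the Wasserstein-1 distance between the empirical spectral distribution of $H$ and the semicircle law on $[-2\sqrt h,2\sqrt h]$. By Wigner's theorem and interlacing, $\mathbb E\mathcal W=o(1)$ uniformly in the anchors.

By the Hoffman–Wielandt inequality, $\mathcal W$ is a $(C/d)$-Lipschitz function of the inputs. It therefore exceeds its mean by $d^{-1/4}$ with probability at most $e^{-cd^{3/2}}$. There are only $e^{O(d\log d)}$ choices of a subset and of anchors in the net.

Call a record *typical* if the current public Hessian has spectral distance $o(1)$ from its semicircle law, and the public model has gradient norm and Hessian norm at most $C$ on $\mathcal X$. For regular inputs, rounding changes each Hessian by at most $1/d$ in Frobenius norm. A union bound and Lemma 2 now show that, with high probability, all inputs are regular and all records are typical. In that case $H_j-\bar H_j$ is positive semidefinite, with trace $o(d)$ and norm at most $C$.

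For turns $s<t$, put $z_{s,t}=\mathbb E[x-Y_s\mid\mathcal R_t]$, with expectations under $\mathbb P$. The record $\mathcal R_s$ is a function of $\mathcal R_{s-1}$, the writer's input and $Y_s$. By Lemma 1, $z_{s,t}$ is therefore $\lambda$-sub-Gaussian given $\mathcal R_s$. For the same reason, $\mathbb E[x\mid\mathcal R_t]=\mathbb E[Y_t\mid\mathcal R_t]$. If anchors $y$ and $y'$ are announced at turns $s$ and $t$, it follows that
$$|y'-y-z_{s,t}|\le2/d.$$

By (F1), if $A\succeq0$ is determined by $\mathcal R_s$ and has trace $o(d)$ and norm at most $C$, then $z_{s,t}^\top Az_{s,t}=o(1)$ except with probability $d^{-7}$. Apply this to three matrices: the projection on the span of all current anchors, the outer square of the public gradient at the latest anchor, and $H_j-\bar H_j$. A union bound over the at most $d^6$ pairs $(s,t)$ proves (a) and (b). The claims about $\Delta_1$ are trivial, because $T^{(0)}=0$ and $E_1=\{0\}$.

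For (c), part (a) shows that each announcement raises its worker's $|a_l|^2$ by $|U_j|^2+o(1)$. This gives the bound on $\sum_j|U_j|^2$. After her first announcement, $|U_j|\ge\varepsilon-1/d$. Each worker therefore announces at most $1+2/\varepsilon^2$ times, so the process does not stop early.

During the last $m$ turns, $x$ is determined by the record, so $Y_t=x$. All final anchors, including $y_{J'}$, are thus within $\varepsilon$ of $x$. Regularity gives $|f(x)-S_{J'}|\le C\varepsilon$. $\square$

**Proof of Lemma 5.** For $t\le m$, take $G'_t=G_l$. Now let $t>m$.

*Construction.* The record $\mathcal R_{t-m}$ takes at most $e^\Lambda$ values, where
$$\Lambda=O(N+d^2\log d)=o(d^3/\log^3d).$$
The values of $\mathbb Q$-probability below $e^{-\Lambda-d}$ have total probability at most $e^{-d}$. Given any other value, the conditional law $\mu$ of $G_l$ under $\mathbb Q$ satisfies $\mu\le e^{\Lambda+d}\Gamma$.

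Thus $\mu(\mathcal A)\ge e^{-d}$ implies $\Gamma(\mathcal A)\ge e^{-\Lambda-2d}$. By (F4), every closed set $\mathcal A$ then satisfies
$$\mu(\mathcal A)\le\Gamma(\mathcal A^\rho)+e^{-d},\qquad\rho=\sqrt{2\Lambda+4d}+\sqrt{2d}.$$
Draw $G'_t$ given $(\mathcal R_{t-m},G_l)$ from the coupling in (F6), using fresh randomness. For the exceptional records, draw it independently from $\Gamma$. Use the same rule under $\mathbb P$.

Under $\mathbb Q$, $G'_t$ is standard Gaussian given $\mathcal R_{t-m}$, and it is conditionally independent of the other inputs and the coin. The next $m-1$ turns belong to other workers. Hence $G'_t$ is independent of $\mathcal R_{t-1}$. By Lemma 2, with high probability every $G'_t$ is regular and every $D=G_l-G'_t$ satisfies $|D|\le\rho$.

*Error bound.* Work under $\mathbb P$ and put
$$z=\mathbb E[x-Y_{t-m}\mid\mathcal R_t,G_l].$$
By Lemma 1, $z$ is $\lambda$-sub-Gaussian given $(\mathcal R_{t-m},G_l)$. This remains true given $G'_t$ as well, since $G_t'$ uses fresh randomness. Under this conditioning, $D$ and the worker's anchor $a$ are fixed.

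We can write $\langle D,\Psi_t(a+z)\rangle=\sum_{r=3}^P\langle D^{[r]},z^{\otimes r}\rangle$, where the tensors $D^{[r]}$ are fixed and $|D^{[r]}|\le C|D|$. Lemma 3 and a union bound over the turns give, with high probability,
$$|\langle D,\Psi_t(a+z)\rangle|/\sqrt d=O(\rho\,d^{-3/2}\log^{3/2}d)=o(1).$$

Whether or not the worker announced at turn $t-m$, we have $|Y_{t-m}-a|\le\varepsilon$. If $t=t_j$, then $\mathbb E[x\mid\mathcal R_t,G_l]=\mathbb E[Y_t\mid\mathcal R_t,G_l]$ is within $1/d$ of $y_j$. Hence $|U_j-z|\le2\varepsilon$.

Finally, $\Psi_t(a+\cdot)$ has no terms of degree below three, and both $G_l$ and $G'_t$ are regular. Replacing $z$ by $U_j$ therefore costs at most $C\varepsilon(|U_j|^2+\varepsilon^2)$. This is at most $C\varepsilon|U_j|^2$ for a larger $C$, because $|U_j|\ge\varepsilon/2$. $\square$

**Proof of Lemma 6.** Fix a turn $t$, and under $\mathbb Q$ condition on a typical record $\mathcal R_{t-1}$. Drop the indices from $h_j,\bar H_j,\chi_t$, and define on $E_t^\perp$
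$$F(v)=\sqrt{\pi_l/d}\,\langle G'_t,\Psi_t(y_{j-1}+v)\rangle.$$
By Lemma 5 and (5), $F$ is a centered Gaussian process with covariance $\chi(\langle v,v'\rangle)/d$. On the sphere $|v|^2=r$, its increment variances are at most $\chi'(r)|v-v'|^2/d$.

For $0<r\le4$ and $\zeta>2\sqrt h$, (F5) and completion of the square give
$$\begin{aligned}
\mathbb E\sup_{v\perp E_t,\,|v|^2=r}\Big[\tfrac12v^\top\bar Hv+F(v)\Big]
&\le\mathbb E\sup_{|v|^2=r}\Big[\tfrac12v^\top\bar Hv+\sqrt{\chi'(r)/d}\,\langle g,v\rangle\Big]\\
&\le\frac{\zeta r}2+\frac{\chi'(r)}{2d}\operatorname{tr}(\zeta-\bar H)^{-1}.
\end{aligned}$$

If $\chi'(r)=0$, the left side is at most $r\sqrt h$. Otherwise, take $\kappa=\sqrt{h+\chi'(r)/r}$ and $\zeta=\kappa+h/\kappa+\omega$ with $\omega>0$. Since $\kappa\ge\sqrt h$, the semicircle average of $(\kappa+h/\kappa-u)^{-1}$ equals $1/\kappa$. The function $u\mapsto(\zeta-\min\{u,2\sqrt h\})^{-1}$ is $\omega^{-2}$-Lipschitz. Typicality therefore gives $d^{-1}\operatorname{tr}(\zeta-\bar H)^{-1}\le1/\kappa+o(1)$ when $\omega\to0$ slowly. In both cases the expected supremum is at most $\sqrt{r(hr+\chi'(r))}+o(1)$.

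Apply Gaussian concentration on a slowly refining grid of radii, and use regularity between grid points. This shows that the set $\mathcal A$ of values of $G'_t$ for which
$$\tfrac12v^\top\bar Hv+F(v)\le|v|\sqrt{h|v|^2+\chi'(|v|^2)}+o(1)\quad\text{for all }v\perp E_t,\ |v|\le2,\tag{12}$$
has Gaussian measure at least $1/2$.

By (F4), $G'_t$ is within $2\varepsilon\sqrt d$ of $\mathcal A$ except with probability $e^{-4\lambda}$. In that case (12) holds with the additional error $2\varepsilon|\Psi_t(y_{j-1}+v)|$. By a union bound and Lemma 2, this is true at all turns with high probability.

At an announcement $t=t_j$, the definition of $S_j$ gives
$$S_j-S_{j-1}=T^{(j-1)}(y_j)-T^{(j-1)}(y_{j-1})+\sqrt{\pi_l/d}\,\langle G_l,\Psi_t(y_j)\rangle+o(1).$$
Use Lemma 4(b) for the first difference, and use Lemma 5 to replace $G_l$ by $G'_t$. By Lemma 4(a) and regularity, replacing $\Delta_j$ by its projection $v$ on $E_t^\perp$ costs $o(1)$. Now apply (12) with its additional error. We obtain (6), because $|\Psi_t(y_j)|\le C|U_j|^2$ for $j>m$ and $|\Psi_t(y_j)|\le C$ for $j\le m$. $\square$

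**Proof of Corollary 1.** For each large $d$, choose an outcome in $\mathcal E$ on which Lemmas 4 and 6 hold. Pass to a subsequence along which the sequence of announcing workers is constant, and the weights and the Gram matrix of the anchors converge. Put $q_j=\lim|y_j|^2$. By Lemma 4(a), $r_j\to q_j-q_{j-1}$.

For a worker whose anchor has limiting squared norm $\alpha_l$, let $\tau_l(q)=\xi'(\alpha_l)+\xi''(\alpha_l)(q-\alpha_l)$. Before her first announcement, let $\tau_l=0$. Define $b_j=\sum_l\pi_l\tau_l(q_j)$, using the anchors just after announcement $j$.

Suppose that worker $i$ makes announcement $j$, and use the functions $\tau_l$ from just before it. In the limit, her old anchor $a$ is orthogonal to $y_{j-1}-a$. So if $j>m$, then $\chi_{t_j}(s)$ tends to $\pi_i$ times the remainder of $\xi$ after its second-order Taylor polynomial at $\alpha_i$, evaluated at $q_{j-1}+s$. If $j\le m$, it tends to $\pi_i\xi(q_{j-1}+s)$. In both cases,
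$$h_jr_j+\chi'_{t_j}(r_j)\to\sum_l\pi_l\big[\tau_l(q_j)-\tau_l(q_{j-1})\big]+\pi_i\big[\xi'(q_j)-\tau_i(q_j)\big]=b_j-b_{j-1}.$$
In particular, the sequence $(b_j)$ is nondecreasing.

The map $\alpha\mapsto\xi'(\alpha)+\xi''(\alpha)(q-\alpha)$ is nonnegative and nondecreasing on $[0,q]$. Since $\alpha_l\le q_{j-1}$ for $l\ne i$ and $\pi_i\le\theta$, constraint (8) follows. Summing (6) and using Lemma 4(c) gives $L\le V_\theta+C\varepsilon$. Now let $\varepsilon\downarrow0$. $\square$

*A.2. Proofs of the thresholds*

**Proof of Lemma 7.** Fix admissible sequences and put $c_j=\xi'(q_j)-b_j\ge0$. Consider step $j$, of length $\delta=q_j-q_{j-1}$. Write $\operatorname{av}$ for the average over $[q_{j-1},q_j]$, and put
$$A=\xi''(q_{j-1}),\quad B=\xi''(q_j),\quad\mu=\operatorname{av}\xi'',\quad X=A+\theta(\mu-A),\quad w_j=w(q_j).$$
Constraint (8) says that $c_j\ge\delta(\mu-X)$. Also $b_j-b_{j-1}=\delta\mu+c_{j-1}-c_j$. For any $W\in[w_{j-1},w_j]$, the arithmetic–geometric mean inequality therefore gives
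$$\sqrt{\delta(b_j-b_{j-1})}\le\frac\delta2R(W)+\frac{c_{j-1}}{2w_{j-1}}-\frac{c_j}{2w_j},\qquad R(W)=W+\frac XW+\frac{\mu-X}{w_j}.\tag{13}$$
The last two terms telescope to at most $\xi'(0)/2w(0)$. It remains to compare $R(W)$ with $\operatorname{av}(w+\xi''/w)$ when $\delta>0$.

*General $\theta$.* Take $W=\min\{w_j,\,w_{j-1}+\sqrt{X-A}\}$. Then
$$R(W)\le w_{j-1}+\frac A{w_{j-1}}+\frac{\mu-A}{w_j}+2\sqrt{X-A}\le\operatorname{av}\Big(w+\frac{\xi''}w\Big)+2\sqrt{X-A},$$
since $u+A/u$ increases for $u\ge\sqrt A$. By Cauchy–Schwarz, the terms $\delta\sqrt{X-A}$ sum to at most $\sqrt{\theta\xi'(1)}$. This proves the first claim.

*The case $\theta\le\theta_P$.* We first show that
$$\operatorname{av}\big(\sqrt B-\sqrt{\xi''}\big)^2\le\big(\sqrt B-\sqrt X\big)^2.\tag{14}$$
By scaling, assume that $B=1$ and $A=\alpha^2$ with $0\le\alpha<1$. Write $\xi''(q_{j-1}+u\delta)=A+(1-A)v(u)$. The polynomial $v$ has degree at most $P-2$ and nonnegative coefficients that sum to one. Its average $\bar v$ over $[0,1]$ is therefore at least $1/(P-1)$.

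Concavity gives $1-\sqrt{\xi''}\le(1-\alpha)(1-v)$. So the left side of (14) is at most $(1-\alpha)^2(1-\bar v)$, which is at most $(1-\alpha)^2(1-\bar v/2)^2$. On the other hand, squaring shows that $\sqrt X\le\alpha+(1-\alpha)\sqrt{\theta\bar v}$. Thus (14) holds when $\theta\le\bar v/4$. This covers $P\ge4$.

If $P=3$, then $\xi''$ is affine, and the left side of (14) equals $(1-\alpha)^2(1+3\alpha)/(6(1+\alpha))$. Since $\theta\le1/2$, we have $X\le(1+3\alpha^2)/4\le((1+\alpha)/2)^2$. Hence
$$1-\sqrt X=\frac{1-X}{1+\sqrt X}\ge\frac{3(1-\alpha^2)}{2(3+\alpha)}.$$
So (14) follows from $27(1+\alpha)^3\ge2(1+3\alpha)(3+\alpha)^2$, which holds coefficient by coefficient.

Expanding (14) gives
$$2\sqrt X+(\mu-X)/\sqrt B\le2\operatorname{av}\sqrt{\xi''}.\tag{15}$$
We now choose $W$ so that $R(W)\le\operatorname{av}(w+\xi''/w)$.

If $\beta\le\sqrt X$, take $W=\sqrt X$ and use (15). If $\beta\ge\sqrt B$, take $W=\beta$, which gives equality.

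For $\sqrt X\le\beta\le\sqrt B$, take $W=\beta$ and let $\varphi(\beta)=\operatorname{av}(w+\xi''/w)-R(\beta)$. Then $\beta^2\varphi'(\beta)=X-\operatorname{av}\min\{\xi'',\beta^2\}$, which is nonincreasing in $\beta$. So $\varphi$ attains its minimum at an endpoint of this interval, where it is nonnegative by the two previous cases.

Summing (13) gives $V_\theta\le I(\beta)$. $\square$

**Proof of Theorem 1.** Suppose that the claim fails. Then along a sequence $d\to\infty$ there are protocols with $o(d^3/\log^3d)$ bits that reach the stated level with probability $e^{-o(d)}$.

Merge adjacent workers as long as their total weight is at most $\theta$. This leaves at most $2/\theta+1$ workers. The components of a merged input orthogonal to its weighted sum are independent of that sum, so they can be treated as randomness of the protocol. Pass to a subsequence with $m$ constant, fix all randomness by averaging, and let $\mathcal E$ be the event of success. For polynomial $\xi$, Corollary 1 and Lemma 7 give a contradiction.

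For general $\xi$, first choose $\beta$ with $I(\beta)\le\mathrm{ALG}+\varepsilon/4$, and truncate $\xi$ at a large degree $P$. Since $|x^{\otimes p}-x'^{\otimes p}|\le p|x-x'|$ on $\mathcal X$, (F5) bounds the expected supremum of the discarded part of $f$ by $(\sum_{p>P}p^2\gamma_p^2)^{1/2}$.

For large $P$, Gaussian concentration makes this supremum at most $\varepsilon/4$ except with exponentially small probability, and truncation changes $I(\beta)$ by at most $\varepsilon/4$. Treat the discarded tensors as randomness of the protocol. The argument for polynomials again gives a contradiction. $\square$

**Proof of Theorem 2.** Fix $0=q_0<\dots<q_k=1$, and start from $y_0=0$. In round $j$, the workers publish their gradients at $y_j$ with $O(\log(md))$ bits per coordinate. On a fixed ball of radius less than one, the supremum of the gradient norm has bounded expectation. So, with probability $1-o(1)$, the weighted sum of the published gradients is within $o(1)$ of $\nabla f(y_j)$.

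Let $\mathcal U_j=\operatorname{span}(y_1,\dots,y_j)$. Obtain $y_{j+1}$ by a step of length $\sqrt{q_{j+1}-q_j}$ along the projection of the published gradient on $\mathcal U_j^\perp$.

Gradients at $y_0,\dots,y_{j-1}$ test the inputs against tensors with at most one factor outside $\mathcal U_{j-1}$. The projection of $\nabla f(y_j)-\nabla f(y_{j-1})$ on $\mathcal U_j^\perp$ uses tensors with at least two factors orthogonal to $\mathcal U_{j-1}$. Given the earlier gradients, this projection is therefore centered Gaussian, with variance $(\xi'(q_j)-\xi'(q_{j-1}))/d$ per coordinate. Moreover, $\nabla f(y_{j-1})$ is within $o(1)$ of $\mathcal U_j$.

By the same orthogonality, $f(y_{j+1})-f(y_j)-\langle\nabla f(y_j),y_{j+1}-y_j\rangle$ is conditionally centered with variance $O(1/d)$. Reading $\xi'(q_{-1})$ as $0$, we obtain in probability
$$f(y_k)\to\sum_{j=0}^{k-1}\sqrt{(q_{j+1}-q_j)\big(\xi'(q_j)-\xi'(q_{j-1})\big)}.$$

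If $\xi'(0)=0$, small equal steps make this sum approach ALG. Otherwise, put $\beta^2=\xi'(q_*)/q_*$ and begin with $q_{j+1}=\xi'(q_j)/\beta^2$. This sequence increases to $q_*$, because $\xi'(q)/q$ strictly decreases on $(0,q_*]$. Each such step contributes $\beta(q_{j+1}-q_j)$. Stop close to $q_*$ and continue with small equal steps. The sum then approaches (2). $\square$

**Proof of Corollary 2.** Divide the terms into at most $2/\theta+1$ consecutive blocks of weight at most $\theta$, and give each block to one worker. The workers simulate the algorithm by writing its state at the end of each block. This takes at most $(2/\theta+1)kM$ bits, so Theorem 1 applies. $\square$

**Proof of Corollary 3.** The functions $x\mapsto\sigma(\langle\phi,x\rangle)$ on the sphere span a space of dimension $D_0\le(d+1)^P$. By Hermite orthogonality, $\mathbb E\sigma(\langle\phi,x\rangle)\sigma(\langle\phi,x'\rangle)=\xi(\langle x,x'\rangle)$.

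Choose coordinates on this space in which the random function has identity covariance. Each coordinate is a polynomial of degree at most $P$ in $\phi$. By Gaussian hypercontractivity, its fourth moment is at most $9^P$.

Split the samples into $8P$ consecutive blocks of nearly equal size. Given the features, a block's normalized sum is Gaussian with a covariance $\hat\Sigma$ that satisfies $\mathbb E|\hat\Sigma-I|^2=O(D_0^2/K)=o(1)$. By Pinsker's inequality, the block sums are within $o(1)$ in total variation of independent copies of (3) restricted to the sphere.

A worker who holds such a copy can privately sample a block conditionally on its sum. The workers can then simulate the algorithm with $8PkM$ bits, up to total variation error $o(1)$. Each block has weight at most $\theta_P$, so (11) applies. $\square$
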